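# The Number of Extremal Subsystems Needed to Solve a Subsystem of an Interval Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**The Number of Extremal Subsystems Needed to Solve a Subsystem of an Interval Linear System.** Rohn's construction solves a given subsystem of a strongly feasible interval system of $m$ equations by a convex combination of solutions of all $2^m$ extremal subsystems. We show that $O(m^2(\log m+\log\log\kappa))$ adaptively chosen extremal subsystems suffice, where $\kappa$ bounds the absolute ratios of nonzero entries within each residual vector. In the worst case $\Omega(m^2)$ of them are necessary, already for $\kappa=2^{m^2}$, and without adaptivity all $2^m$ are. Only the solved extremal subsystems are counted, not the work spent on choosing them.

**Die Anzahl der zur Lösung eines Teilsystems eines linearen Intervallsystems benötigten extremalen Teilsysteme.** Rohns Konstruktion löst ein Teilsystem eines stark zulässigen Intervallsystems mit $m$ Gleichungen durch eine Konvexkombination von Lösungen aller $2^m$ extremalen Teilsysteme. Wir zeigen, dass $O(m^2(\log m+\log\log\kappa))$ adaptiv gewählte extremale Teilsysteme genügen, wobei $\kappa$ die Betragsverhältnisse der von Null verschiedenen Komponenten jedes Residuums beschränkt. Im ungünstigsten Fall sind schon für $\kappa=2^{m^2}$ mindestens $\Omega(m^2)$ nötig, ohne Adaptivität alle $2^m$. Der Aufwand für ihre Auswahl wird nicht gezählt.

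## 1. Introduction

Consider a problem

$$Ax=b,\quad x\ge 0 \tag{1}$$

with $m$ equations, whose data lie in intervals $A^I$, $b^I$. Rohn [1] proved that (1) is feasible for all such data as soon as $2^m$ extremal subsystems are feasible. His constructive proof takes one solution of each of them and produces a convex combination satisfying (1); see also [2].

The combination inherits every convex property shared by the extremal solutions, such as positivity, a lower bound on a linear objective, or side constraints which do not appear in the model. Hence a solver which handles only the extremal subsystems, and whose side constraints are unknown to us, can be used to solve any problem (1). The price is $2^m$ calls of the solver. Checking the feasibility of all problems (1) is NP-hard [3], but this does not mean that so many calls are needed for one of them. We therefore ask

(a) how many calls suffice if each may depend on the previous answers,

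(b) how many calls are necessary.

These questions seem not to have been studied. By the Carathéodory theorem some $m+1$ answers suffice, but the theorem does not say which to request. A bound for (a) follows from methods for polyhedra given by a separation oracle [4]. In particular, the method of Dadush, Végh and Zambelli [5, Theorem 1.3] needs $O(m^2\log(m/\delta))$ calls, where $\delta$ measures how nearly dependent the independent sets of returned inequalities can be. For rational data, such bounds grow in the worst case at least linearly with the length $L$ of the data.

In Section 2 we obtain an exact solution with $O(m^2(\log m+\log\log\kappa))$ calls. Here $\kappa$ only bounds the absolute ratios of nonzero entries within each residual, so near dependence plays no role. For rational data and answers of length $L$ this is $O(m^2\log L)$. In Section 3 we show that $\Omega(m^2)$ calls are necessary for $\kappa=2^{m^2}$, so that our bound is then optimal up to a factor $O(\log m)$. Throughout, only calls are counted; we do not claim polynomial running time.

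## 2. A Sufficient Number of Calls

We use the terminology of [1]. Let $A^I=[\underline A,\bar A]$ be an $m$ by $n$ interval matrix and $b^I=[\underline b,\bar b]$ an interval vector. The systems $Ax=b$ with $A\in A^I$, $b\in b^I$ are the *subsystems* of $A^Ix=b^I$, and *strong feasibility* means that all of them have nonnegative solutions. For $s\in S=\{-1,1\}^m$, the *extremal subsystem* $E_s$ consists of the equations

$$(\underline Ax)_i=\bar b_i\quad(s_i=1),\qquad(\bar Ax)_i=\underline b_i\quad(s_i=-1).$$

In a *call* we name some $s\in S$, and the solver returns a nonnegative solution $x$ of $E_s$, the *answer*. We have no influence on which solution it returns.

Fix a subsystem $Ax=b$. The *residual* $r=Ax-b$ of an answer to $s$ lies in the orthant

$$O_s=\{r\mid s_ir_i\ge0,\ i=1,\dots,m\}.$$

The convex hull of some answers contains a solution of (1) if and only if the convex hull of their residuals contains $0$. The *spread* of a vector is the largest ratio $|r_i|/|r_j|$ of its nonzero entries; the zero vector has spread 1. We write $|r|$ for the vector of absolute values and $\#Y$ for the number of elements of $Y$.

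**Theorem 1:** *Let $A^Ix=b^I$ be strongly feasible, let $Ax=b$ be a subsystem, and let the residuals of all answers have spread at most $\kappa$, where $\kappa\ge2$. If $\kappa$ is known, then a convex combination of answers which solves* (1) *can be found after at most*

$$N=\lceil 2m^2\ln(400\,m^7\ln\kappa)\rceil$$

*calls. If $\kappa$ is not known, then $5N$ calls suffice.*

The proof keeps a finite set of candidates for a vector separating the residuals from $0$, and discards a fixed fraction of them at each call. This scheme is familiar; Chen, Li and Yannakakis [6] use it for fixed points of contractions. The difficulty here is to reach an exact conclusion from a coarse set of candidates. This is possible because they can be discarded with a componentwise margin depending on $m$ only.

Put $\varepsilon=1/(8m^5)$. We say that $r$ *rejects* $y$ if

$$r^Ty\ge\varepsilon\,|r|^T|y|.$$

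**Lemma 1:** *Let a vector $r_s\in O_s$ be given for each $s\in S$. Then there is a set $S_0\subset S$ with $\#S_0\le2m$ such that every $y\in R^m$ is rejected by some $r_s$, $s\in S_0$.*

The scaling in the following proof is akin to the use of Perron vectors in componentwise perturbation theory, cf. Rump [7]. The final selection of $2m$ vectors is the argument of Almendra-Hernández, Ambrus and Kendall [8]; see also [9, Proposition 2.1].

*Proof:* We may assume that no $r_s$ has a zero entry. Indeed, the general case follows by applying this case to the vectors $r_s+s/k$, $k=1,2,\dots$: one set $S_0$ occurs for infinitely many $k$, and the rejection inequality is preserved in the limit.

*Scaling.* For $w\ge0$ with $\sum_i w_i=1$ put

$$P(w)=\{y\mid r_s^Ty\le|r_s|^Tw\ \text{ for all } s\in S\}.$$

This polyhedron contains $0$ in its interior. If $y\in P(w)$ and $s$ is chosen so that $y\in O_s$, then $|r_s|^T|y|\le|r_s|^Tw$. Hence $P(w)$ is bounded, and each $y\in P(w)$ satisfies $|y_i|\le w_i$ for at least one $i$.

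The functions $g_i(w)=\max\{|y_i|\mid y\in P(w)\}$ are positive. They are also continuous, since by the duality theorem the maxima of $y_i$ and of $-y_i$ over $P(w)$ are minima of finitely many linear functions of $w$. The Brouwer theorem, applied to $w\mapsto g(w)/\sum_ig_i(w)$, gives $w>0$ and $\lambda>0$ with $g(w)=\lambda w$.

Rejection is unaffected if we multiply the $i$-th entry of every $r_s$ by $w_i$ and divide $y_i$ by $w_i$, or if we multiply an $r_s$ by a positive number. We may therefore assume that $\|r_s\|_1=1$ for all $s$, and that $P=\{y\mid r_s^Ty\le1\text{ for all }s\}$ satisfies

$$\max_{y\in P}|y_i|=\lambda\quad(i=1,\dots,m),\qquad\min_i|y_i|\le1\quad(y\in P). \tag{2}$$

*A bound on $\lambda$.* Choose $y^j\in P$ with $|y^j_j|=\lambda$, $j=1,\dots,m$. For $t\in[0,1]^m$ the point $y(t)=\frac1m\sum_jt_jy^j$ lies in $P$. Its $i$-th entry is an affine function of $t_i$ with slope $\pm\lambda/m$, so the set of $t$ with $|y_i(t)|\le1$ has volume at most $2m/\lambda$. By (2), these $m$ sets cover the unit cube. Thus $\lambda\le2m^2$.

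*Selection.* Let $H$ be the convex hull of the $r_s$, and let $h(y)=\max_sr_s^Ty$ be its support function. For $y\ne0$ we have $h(y)>0$ and $y/h(y)\in P$, so that

$$\|y\|_\infty\le\lambda h(y). \tag{3}$$

Consequently $H$ contains every $v$ with $\|v\|_1\le1/\lambda$. Choose $v_1,\dots,v_m$ among the $r_s$ with the largest absolute value of the determinant; this value is positive. By Cramer's rule each $r_s$ is a combination of the $v_j$ with coefficients in $[-1,1]$, hence

$$h(y)\le\sum_j|v_j^Ty|. \tag{4}$$

The nonzero vector $p=-\frac1{\lambda m}\sum_jv_j$ lies in $H$. Some multiple $\theta p$, $\theta\ge1$, lies in a facet of $H$, and is therefore a convex combination of at most $m$ vectors $r_s$. Let $S_0$ consist of the indices of these vectors and of the $v_j$.

Take any $y$ and put $h_0=\max_{s\in S_0}r_s^Ty$. Then $v_j^Ty\le h_0$ for all $j$, and $\theta p^Ty\le h_0$. These $m+1$ left-hand sides cannot all be negative, so $h_0\ge0$ and $p^Ty\le h_0$. It follows that

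$$\sum_j|v_j^Ty|=2\sum_j\max(v_j^Ty,0)+\lambda m\,p^Ty\le(\lambda+2)\,m\,h_0 .$$

Together with (3) and (4), this gives for every $s$

$$|r_s|^T|y|\le\|y\|_\infty\le\lambda(\lambda+2)\,m\,h_0\le8m^5h_0 .$$

Thus a vector $r_s$ at which $h_0$ is attained rejects $y$, Q.E.D.

**Lemma 2:** *For each finite set $Y\subset R^m$ there is an $s\in S$ such that every $r\in O_s$ rejects at least $\#Y/(2m)$ elements of $Y$.*

*Proof:* Otherwise we could choose, for each $s$, a vector $r_s\in O_s$ rejecting fewer than $\#Y/(2m)$ elements. No $2m$ of these vectors would then reject all of $Y$, contrary to Lemma 1, Q.E.D.

We now define the candidates. Put $q=1+\varepsilon/2$, and let $G$ be the least integer with $q^G\ge4m\kappa/\varepsilon$. Let $Y_\kappa$ be the set of vectors in $R^m$ whose entries all have the form $\pm q^u$ with an integer $u$, $0\le u<mG$. Since $\ln q\ge1/(32m^5)$ and $4m\kappa/\varepsilon=32m^6\kappa\le\kappa^{6m}$, we have $G\le1+192m^6\ln\kappa\le200m^6\ln\kappa$. Hence

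$$\#Y_\kappa=(2mG)^m\le(400\,m^7\ln\kappa)^m. \tag{5}$$

**Lemma 3:** *Let $F\subset R^m$ be a finite set of vectors of spread at most $\kappa$ whose convex hull does not contain $0$. Then some $y\in Y_\kappa$ is rejected by no element of $F$.*

*Proof:* There is a $z$ with $r^Tz<0$ for all $r\in F$, and we may take it without zero entries. Write $z_i=\mu_iq^{d_i}$ with integers $d_i$ and $1\le|\mu_i|<q$, and number the coordinates so that $d_1\le\dots\le d_m$. We shorten the long gaps between the exponents by putting

$$u_1=0,\qquad u_{i+1}=u_i+\min(d_{i+1}-d_i,\,G),\qquad y_i=(\operatorname{sgn}\mu_i)\,q^{u_i}.$$

Then $y\in Y_\kappa$.

Let $r\in F$, let $j$ be the largest index with $r_j\ne0$, and put $z'=q^{u_j-d_j}z$. Consider an index $i\le j$.

If $u_j-u_i<G$, then no gap between $i$ and $j$ has been shortened. Hence $z'_i=\mu_iq^{u_i}$ and

$$|y_i-z_i'|\le\tfrac{\varepsilon}{2}|y_i|.$$

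If $u_j-u_i\ge G$, then also $d_j-d_i\ge G$. The numbers $y_i$ and $z'_i$ have the same sign, and both have absolute value at most $q^{1-G}|y_j|$. Since $q\le2$ and $|r_i|\le\kappa|r_j|$, we get

$$|r_i|\,|y_i-z'_i|\le2\kappa q^{-G}|r_j|\,|y_j|\le\tfrac{\varepsilon}{2m}|r_j|\,|y_j|.$$

Summing over $i\le j$ and using $r^Tz'<0$, we obtain

$$r^Ty<r^T(y-z')\le\tfrac\varepsilon2|r|^T|y|+\tfrac\varepsilon2|r_j|\,|y_j|\le\varepsilon|r|^T|y|,$$

so $r$ does not reject $y$, Q.E.D.

*Proof of Theorem 1:* Start with $Y=Y_\kappa$. While $Y$ is nonempty, choose $s$ according to Lemma 2, call the solver, and delete from $Y$ the vectors rejected by the residual of the answer. By (5),

$$\Bigl(1-\frac1{2m}\Bigr)^N\#Y_\kappa<\exp\Bigl(-\frac N{2m}\Bigr)\#Y_\kappa\le1,$$

so $Y$ is empty after at most $N$ calls. Let $x^t$ be the answers and $r^t$ their residuals. By Lemma 3 the system

$$\sum_t\nu_tr^t=0,\qquad\sum_t\nu_t=1,\qquad\nu\ge0 \tag{6}$$

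has a solution, and $x=\sum_t\nu_tx^t$ solves (1).

If $\kappa$ is unknown, define $\kappa_j$ by $400m^7\ln\kappa_j=(400m^7)^{2^j}$, and run the procedure for $\kappa_0,\kappa_1,\dots$ until (6) is solvable. Put $a=2m^2\ln(400m^7)$. Lemma 2 does not involve the spread, so the run for $\kappa_j$ takes at most $2^j(a+1)$ calls in any case. We succeed at the latest for the first $j$ with $\kappa_j\ge\kappa$. For this $j$ we have $2^{j-1}a\le N$, because $\kappa>\kappa_{j-1}$ if $j\ge1$, and because $\kappa\ge2$ if $j=0$. The total number of calls is thus less than $2^{j+1}(a+1)\le4N(1+1/a)<5N$, Q.E.D.

*Note:* On $O_s$, the rejection of a fixed $y$ is a linear inequality in $r$. The sign vector of Lemma 2 can therefore be found by testing finitely many systems of linear inequalities, although their number is not polynomial.

The bound $N$ depends on the data only through $m$ and $\kappa$, and it holds for arbitrary real numbers. If $A$, $b$ and each answer are rational with binary length at most $L$, then we may take $\ln\kappa=O(L)$, so that $N=O(m^2\log L)$.

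## 3. A Necessary Number of Calls

Consider the strongly feasible system in $2m$ variables given by

$$\underline A=(I,\,-3I),\qquad\bar A=(3I,\,-I),\qquad\underline b=\bar b=0, \tag{7}$$

and its subsystem $Ax=0$ with $A=(2I,\,-2I)$. Every $r\in O_s$ is the residual of a nonnegative solution of $E_s$: take

$$(x_i,x_{m+i})=\tfrac14|r_i|\,(3,1)\ \text{ if }s_i=1,\qquad(x_i,x_{m+i})=\tfrac14|r_i|\,(1,3)\ \text{ if }s_i=-1 .$$

We may therefore describe the answers by their residuals.

**Theorem 2:** *Let $m\ge11$ and $k=\lfloor m/11\rfloor$. For the system* (7), *the solver can answer any $4k^2$ successive calls by integer vectors whose residuals have spread at most $2^{m^2}$, in such a way that no convex combination of the answers solves $Ax=0$.*

*Proof:* A repeated call receives its former answer and will be disregarded. The solver maintains a rooted tree in which each inner node has a left child, a right child, or both. Arcs to left children have sign $-1$, and arcs to right children have sign $+1$. Each inner node has an *index* from $\{1,\dots,m\}$ and a positive integer *level*, neither of which ever changes. Inner nodes present at the same time have different indices.

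To *delete* a leaf means to remove it together with all inner nodes having no other leaf below them. The indices of the removed nodes become free and may be used again.

*Answering a call.* Suppose that the tree has at least two leaves and that $s$ is named. We walk from the root to a leaf. At a node with one child we go to that child. At a node with two children, index $i$ and level $l$, we follow the arc of sign $-s_i$ and put

$$r_i=s_i\,2^{l^2+l}.$$

All remaining entries of $r$ are zero. We answer with the residual $r\in O_s$ and delete the leaf reached.

*Maintaining the tree.* We start with a tree having $k$ leaves and $k-1$ inner nodes, which lie on one path and have levels $1,\dots,k-1$ from the root downwards. For $k=1$ this is a single leaf. There follow $2k$ rounds. Round $t$ consists of three steps.

1. Turn each of the $k$ leaves into the root of a complete binary tree with four leaves. In each of these trees the upper inner node gets level $k+2t-2$, and the two lower ones get level $k+2t-1$. The $3k$ new inner nodes receive free indices.
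2. Answer $2k$ calls. After this, $2k$ leaves remain.
3. Let $T_1$ and $T_2$ be the sets of inner nodes lying above at least one of the $k$ leftmost leaves and of the $k$ rightmost leaves, respectively. Keep a group of $k$ leaves whose set is no larger than the other, and delete the other $k$ leaves.

Levels increase along each path from the root and never exceed $5k-1$. Hence a path contains fewer than $5k$ inner nodes. Also $2\le l^2+l<m^2$ for each level $l$, which gives the assertions on integrality and spread.

We must show that there are enough free indices. We claim that each round starts with at most $8k$ inner nodes. This is true for the first round. If it is true for some round, then step 1 raises the number to at most $11k\le m$, so the step can be carried out. In step 3, the leaves below any node are consecutive, so each node of $T_1\cap T_2$ lies above the $k$-th leaf from the left. Thus $\#(T_1\cap T_2)\le5k$ and

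$$\#T_1+\#T_2\le11k+5k=16k.$$

The set which is kept has at most $8k$ elements, and the claim follows. Altogether $4k^2$ calls can be answered.

*Separating the residuals from zero.* Let $\Gamma$ be a path from the root to a leaf of the final tree. For each inner node of $\Gamma$, with index $i$ and level $l$, put

$$y_i=\sigma\,2^{-l^2},$$

where $\sigma$ is the sign of the arc by which $\Gamma$ leaves that node. Let the other entries of $y$ be zero. We shall prove that

$$r^Ty>1 \tag{8}$$

for the residual $r$ of every answer.

At the time of that answer, the part of $\Gamma$ then existing led from the root to a leaf. This leaf was not the deleted one. Hence the walk and $\Gamma$ parted at a node $v$ with two children, say of index $i$ and level $l$. The walk took the arc of sign $-s_i$ and $\Gamma$ took the other, so $r_iy_i=2^l$.

Any other nonzero product $r_jy_j$ comes from a node $v'$ of the walk and a node $v''$ of $\Gamma$, both with index $j$. Let $l'$ and $l''$ be their levels. Different products have different values of $l''$. There are two cases.

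If $v''$ was already an inner node at the time of the answer, then $v''=v'$, and this node lies above $v$. Hence $l''<l$ and $|r_jy_j|=2^{l''}$. These products contribute at most $2+4+\dots+2^{l-1}=2^l-2$ in absolute value.

Otherwise $v''$ became an inner node in a later round. Then $l'\le l''-1$, and

$$|r_jy_j|\le2^{(l''-1)l''-(l'')^2}=2^{-l''}.$$

These products contribute less than 1 in absolute value.

Thus $r^Ty>2^l-(2^l-2)-1=1$, which is (8). Hence $0$ is not a convex combination of the residuals, Q.E.D.

*Note:* A deterministic method gains nothing by proposing a point outside the convex hull of the answers. Suppose that it makes at most $4k^2$ calls, answered as above, and proposes a solution $x^*$ of $Ax=0$. To each $s$ which was not named, assign the solution of $E_s$ with residual $\eta s$, where $\eta>0$. Let the unknown side constraints of the solver describe the convex hull $X$ of all $2^m$ points so obtained.

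These points are nonnegative and nonzero, so $0\notin X$. If a convex combination of them solves $Ax=0$, then by (8) it puts total weight at most $\eta\|y\|_1$ on the answers actually given. All solutions in $X$ therefore have norm $O(\eta)$. For small $\eta$ it follows that $x^*\notin X$.

Finally, we show that adaptivity is essential in Theorem 1. By a *batch* we mean a set of calls which are all named before any of them is answered.

**Theorem 3:** *Let the calls for the system* (7) *be made in $t$ batches of at most $M$ calls each, where $t(\lfloor\log_2M\rfloor+1)\le m$. Then the solver can answer with residuals of spread 1 so that no convex combination of the answers solves $Ax=0$. In particular, a single batch is sure to succeed only if it contains all $2^m$ calls.*

*Proof:* To answer a batch, take an index $i$ not used so far. Choose a sign $\sigma_i$ such that $s_i=\sigma_i$ for at least half of the unanswered calls $s$. Answer these calls with the residual equal to $\sigma_i$ times the $i$-th unit vector, and repeat. The batch is exhausted after at most $\lfloor\log_2M\rfloor+1$ indices, so $m$ indices suffice for all batches. Put $\sigma_i=0$ for the unused indices. Then $r^T\sigma=1$ for every residual $r$, so $0$ is not in their convex hull. The last assertion is the case $t=1$, $M=2^m-1$, Q.E.D.

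*Note:* For $\kappa=2^{m^2}$, Theorems 1 and 2 place the worst-case number of adaptive calls between $4\lfloor m/11\rfloor^2$ and $O(m^2\log m)$. We do not know whether the factor $\log m$ is needed, nor whether some polynomial in $m$ bounds the number of calls for all $\kappa$ at once.
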